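# Finite State Universal Predictors with Short Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the prediction of individual binary sequences by deterministic finite state machines, under the self-information loss and with respect to the constant predictors. The states lie on a line and their number is unlimited, but no transition may be longer than $q$. For monotone machines, in which a one never moves the state down and a zero never moves it up, the infimum of the redundancy is exactly $\ln\left(1+q^q/(q+1)^{q+1}\right)\sim 1/(eq)$ for every $q$. We show that general machines also have a positive floor, but a much lower one: it lies between constant multiples of $q^{-4}$ and $q^{-4}\ln^4 q$. The lower bound follows from a growth law that every machine with small redundancy obeys. The upper bound is attained by an explicit machine that uses its position on the line both as a counter and as a clock.

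## I. Introduction

The simplest finite state machine (FSM) predictors are counters, whose states form a line and whose transitions are short. Ingber and Feder [1] found that their *semi-counters* have a redundancy floor that no number of states can remove. If the longest transition has length $q$, the redundancy is at least about $1/(eq)$. We ask how much of this floor is due to the length of the transitions alone. What is the least redundancy of an arbitrary deterministic machine on a line whose transitions have length at most $q$?

It is not obvious that any floor remains. The argument of [1] needs a gap among the empirical probabilities of the minimal circles of the machine. However, a circle of any length and any empirical probability can be laid out with transitions of length at most two.

For binary sequences, self-information loss and constant reference predictors, we show that a floor does remain, and that it equals $q^{-4}$ up to a factor $O(\ln^4 q)$. We also find the floor exactly for machines that move in the direction of the input. It coincides with the bound of [1], which semi-counters themselves cannot reach once $q\ge 25$. The $1/q$ law is therefore the price of monotonicity, and short transitions by themselves cost far less. The constants in our general bounds are large, so these bounds identify the rate in $q$ and are not practical designs.

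## II. Definitions and previous work

### A. Basic definitions

Codelengths are measured in nats. Let $P_u$ be the memoryless distribution with $P_u(1)=u$, and let $D(r\|u)$ be the binary Kullback-Leibler divergence.

An FSM predictor has states $1,\dots,K$, an initial state, a transition function $\gamma(s,x)$ for $x\in\{0,1\}$, and a prediction $p_s\in(0,1)$ at each state. The *regret* of a walk $\pi=(s_0,x_1,s_1,\dots,x_n,s_n)$ against the constant $u$ is

$$\rho_u(\pi)=\sum_{t=1}^{n}\ln\frac{P_u(x_t)}{P_{p_{s_{t-1}}}(x_t)}. \tag{1}$$

We write $|\pi|=n$. The *redundancy* of the machine is

$$R=\lim_{n\to\infty}\frac1n\max_{|\pi|=n}\ \max_{u\in[0,1]}\rho_u(\pi), \tag{2}$$

where the walks start at the initial state.

*Definition 1:* The *span* of a machine is $\max_{s,x}|\gamma(s,x)-s|$. The machine is *monotone* if $\gamma(s,0)\le s\le\gamma(s,1)$ for all $s$. We denote by $\mathcal R(q)$ the infimum of the redundancy over all machines of span at most $q$, with any number of states, and by $\mathcal R_{mon}(q)$ the infimum over the monotone ones.

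The predictions need not be ordered along the line. We assume that all states are reachable, since deleting the others preserves monotonicity and does not increase the span.

Two parameterizations of a probability will be used:

$$\ell(u)=\ln\frac{u}{1-u},\qquad a(u)=\arcsin\sqrt u .$$

If a word $w$ has length $t$ and contains $c$ ones, then for $u,p\in(0,1)$ and any $r\in[0,1]$,

$$\ln\frac{P_u(w)}{P_p(w)}=(c-rt)\big(\ell(u)-\ell(p)\big)+t\big[D(r\|p)-D(r\|u)\big]. \tag{3}$$

Also, by Jensen's inequality and $\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$,

$$D(r\|u)\ge-2\ln\cos\big(a(r)-a(u)\big)\ge\big(a(r)-a(u)\big)^2. \tag{4}$$

### B. Known results - a limited number of states

A *circle* is a closed walk. It is *minimal* if it repeats no state. We use the basic theorem of Rajwan [2] and Rajwan and Feder [3] in the following form.

*Theorem 1 ([2], [3]):* The redundancy of a machine is the least number $R$ such that $\rho_u(\pi)\le R|\pi|$ for every circle $\pi$ and every $u\in[0,1]$.

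Indeed, a circle can be repeated indefinitely, and every walk splits into circles and fewer than $K$ other transitions.

Meron and Feder [4] constructed $K$-state machines with redundancy $O(K^{-2/3})$ and proved a lower bound $\Omega(K^{-4/5})$. Such a lower bound says nothing about $\mathcal R(q)$, where $K$ is free.

### C. Known results - restricted transitions

The semi-counters of [1] are monotone machines in which every transition away from the middle of the line has length at most one. It is shown there that a semi-counter of span $q$ has redundancy at least

$$R_q\triangleq\ln\left(1+\frac{q^q}{(q+1)^{q+1}}\right). \tag{5}$$

The bound is proved to be tight for $q=1$, and is observed numerically to be approached for other small values of $q$. It is also shown there that no semi-counter has redundancy below $\ln\frac{1753}{1728}$. This exceeds $R_q$ when $q\ge25$.

For real-valued sequences and square loss, Dar and Feder [5] found a floor for a related class of machines. They also bounded from below the jumps of a machine whose states are sorted by their predictions. In graph terms, the span is the bandwidth of a layout. Bounding the bandwidth by counting the vertices in a ball is classical, and was applied to language acceptors in [6]. We know of no earlier positive lower bound on $\mathcal R(q)$ for general $q$, and of no upper bound of order $o(1/q)$.

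## III. Designing FSM predictors with short transitions

We begin with monotone machines. For general machines we first prove the lower bound, and then construct a machine that meets it up to a logarithmic factor.

### A. The monotone counter

*Theorem 2:* For every $q\ge1$, $\mathcal R_{mon}(q)=R_q$.

*Proof:* Let $\eta=q^q/(q+1)^{q+1}$ and $p^*=\eta/(1+\eta)$. Then $p^*<\frac1{q+1}$, and substitution gives

$$D(0\|p^*)=D\left(\tfrac1{q+1}\,\big\|\,p^*\right)=R_q .$$

The lower bound is the threshold sequence argument of [4], as used in [1]. Feed the machine a one when $p_s<p^*$, and a zero otherwise. The machine enters a minimal circle. If $r$ is the fraction of ones on this circle, then $R\ge D(r\|p^*)$. If the circle is a self-loop, then $r\in\{0,1\}$. Otherwise each zero on it moves down by at least one state and each one moves up by at most $q$, so $r\ge\frac1{q+1}$. In all cases $R\ge R_q$.

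The construction is a relative of the exponentially decaying memory machine of [4]. Let $p_1,\dots,p_K$ be equally spaced from $p^*$ to $1-p^*$. Choose $k_s\in\{1,\dots,q\}$ so that $r_s=k_s/(q+1)$ is nearest to $p_s$, and set

$$\gamma(s,0)=s-k_s,\qquad\gamma(s,1)=s+q+1-k_s,$$

except that $\gamma(1,0)=1$ and $\gamma(K,1)=K$. For large $K$ we have $k_s=1$ on the first $q$ states and $k_s=q$ on the last $q$ states. The machine is then well defined and monotone, and its span is at most $q$.

We claim that $D(r_s\|p_s)\le R_q$. For $p_s\le\frac1{q+1}$ or $p_s\ge\frac q{q+1}$ this follows from the choice of $p^*$. Between these values, $|r_s-p_s|\le\frac1{2(q+1)}$, and the second derivative of $D(\cdot\|p_s)$ is at most $(q+1)^2/q$. Hence

$$D(r_s\|p_s)\le\frac1{8q}\le\frac1{1+e(q+1)}\le p^*\le R_q .$$

By (3) with $r=r_s$, the regret of a transition $s\to s'$ against $u\in(0,1)$ is at most

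$$R_q+\frac{s'-s}{q+1}\big(\ell(u)-\ell(p_s)\big).$$

The two self-loops also satisfy this bound, since their regret is at most $-\ln(1-p^*)=R_q$. Around a circle, the terms containing $\ell(u)$ cancel. Moreover, $(s'-s)\ell(p_s)=F(s')-F(s)+O_q(1/K)$, where $F(s)=\sum_{i<s}\ell(p_i)$, and the differences of $F$ cancel as well. The cases $u\in\{0,1\}$ follow by continuity. By Theorem 1 the redundancy is at most $R_q+O_q(1/K)$. ■

### B. General machines - a lower bound

A good predictor must be able to reach many states in a short time.

*Theorem 3:* Let $n\ge1$ be an integer. Every machine with redundancy $R\le 1/(512n^2)$ has a state from which more than $n^{3/2}/50$ other states can be reached in at most $n$ steps.

The idea is to use a slightly biased random input. The machine must then track both the excess of ones, which takes about $\sqrt n$ values, and the elapsed time, which takes $n$ values. The first step is to find a counter hidden in the machine.

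*Lemma 1:* Let a machine with redundancy $R$ be driven by i.i.d. bits $X_t$ of mean $\theta\in(0,1)$, and let its states $S_t$ be stationary. There is a real function $H$ on the states such that

$$e_t\triangleq X_t-\theta-H(S_t)+H(S_{t-1})$$

satisfies $\mathbb E|e_t|\le\sqrt{R/2}$.

*Proof:* We use the standard potentials of the cycle mean problem (cf. [7]). Let $V_u(s)$ be the maximum of $\rho_u(\pi)-R|\pi|$ over all walks ending at $s$, including the empty walk. By Theorem 1 it is finite. The regret of any transition $s\to s'$ is then at most $R+V_u(s')-V_u(s)$.

The all-zero input shows that $R>0$. Put $\tau=\sqrt{8R}$, and define $u_\pm$ by $\ell(u_\pm)=\ell(\theta)\pm\tau$. The second derivative of $D(\theta\|u)$ with respect to $\ell(u)$ is $u(1-u)\le\frac14$, so $D(\theta\|u_\pm)\le\tau^2/8$. By (3) with $r=p=\theta$, the two random variables

$$\xi_\pm=R+\frac{\tau^2}8+V_{u_\pm}(S_t)-V_{u_\pm}(S_{t-1})\mp\tau(X_t-\theta)-\ln\frac{P_\theta(X_t)}{P_{p_{S_{t-1}}}(X_t)}$$

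are nonnegative. The logarithm has nonnegative mean, so stationarity gives $\mathbb E\xi_\pm\le R+\tau^2/8=2R$.

Take $H=(V_{u_+}-V_{u_-})/(2\tau)$. Then $\xi_--\xi_+=2\tau e_t$, and therefore $\mathbb E|e_t|\le 4R/(2\tau)=\sqrt{R/2}$. ■

The errors $e_t$ depend on the input, and the machine might use them to steer the walk into a small set of states. Controlled random walks can indeed concentrate at a prescribed point [8]. We therefore bound the occupation measure in $L^2$, in the spirit of Krylov's estimate [9], by a direct collision argument.

*Proof of Theorem 3:* Apply Lemma 1 with $\theta=\frac12+\alpha$, where $\alpha=\frac1{4n}$. Then $\mathbb E|e_t|\le\alpha/8$. Define

$$U_t=\sum_{i\le t}(2X_i-1),\qquad\phi_t=\alpha t+\sum_{i\le t}e_i=\frac{U_t}2-H(S_t)+H(S_0). \tag{6}$$

Call a time $t\in\{1,\dots,n\}$ a *record* if $\max_{0\le i<t}\phi_i<\phi_t<\frac12$.

*There are many records.* By Markov's inequality, $\sum_{i\le n}|e_i|\le\alpha n/4$ with probability at least $\frac12$. On this event $\phi_t\le\frac5{16}$ for all $t\le n$, and $\phi_n\ge3\alpha n/4$. The running maximum of $\phi$ then grows only at records, and it grows by at most $\alpha+|e_t|$ at a record $t$. The number $\nu$ of records thus satisfies $3\alpha n/4\le\alpha\nu+\alpha n/4$, that is, $\nu\ge n/2$.

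Hence $\mathbb E\nu\ge n/4$. Fix a state $s_0$ with $\mathbb E[\nu\mid S_0=s_0]\ge n/4$, and start the machine at $s_0$ from now on.

By (6), the state $S_t$ determines $\phi_t$ modulo $\frac12$. At a record we have $0<\phi_t<\frac12$, so the state determines both $\phi_t$ and $U_t$. In particular, the states visited at records are distinct from each other and from $s_0$. Let $g(s)$ be the probability that $s$ is visited at a record. Then

$$\sum_s g(s)\ge n/4. \tag{7}$$

*There are few collisions.* Run two independent copies of the machine from $s_0$, and mark the second by primes. The sum $\sum_s g(s)^2$ is the expected number of states that both copies visit at records.

Interleave the copies as follows. When they have read $t$ and $t'$ bits, advance the first if $\phi_t\le\phi'_{t'}$, and advance the second otherwise.

Suppose that the copies visit the same state at records $t_*$ and $t'_*$. Then $\phi_{t_*}=\phi'_{t'_*}$, and all earlier values in both copies are strictly smaller. Whichever copy reaches its record first therefore waits for the other. Thus the interleaving passes through $(t_*,t'_*)$ within $2n$ steps, and $U_t-U'_{t'}=0$ at that step. Different common states give different steps.

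The bits consumed by the interleaving are i.i.d. with mean $\theta$, because the choice of copy depends only on bits already consumed. If these bits were fair, $U_t-U'_{t'}$ would be a simple random walk. Its expected number of returns to zero in $2n$ steps would be $\sum_{k=1}^n\binom{2k}k4^{-k}\le2\sqrt{n/\pi}$. The bias multiplies the probability of each string of $2n$ bits by at most $(1+2\alpha)^{2n}\le e$. Consequently,

$$\sum_s g(s)^2\le2e\sqrt{n/\pi}<3.1\sqrt n. \tag{8}$$

By (7), (8) and the Cauchy-Schwarz inequality, $g$ is positive on at least $n^{3/2}/(16\cdot3.1)>n^{3/2}/50$ states. ■

*Corollary 1:* For every $q\ge1$, $\mathcal R(q)\ge10^{-11}q^{-4}$.

*Proof:* In $n$ steps, a machine of span at most $q$ reaches at most $2qn$ other states. For $n=10^4q^2$ this number equals $n^{3/2}/50$. By Theorem 3, $R>1/(512\cdot10^8q^4)$. ■

### C. The gate

We now turn to the construction. A machine that travels along the line for $m$ steps can read the elapsed time from its position. It can then count the excess of ones over any probability $\theta$, with a single rounding error in these $m$ steps. For $\theta$ near $\frac12$ this costs about $m^{-2}$ per bit. A typical count needs only about $\sqrt m$ states at each position, which suggests a redundancy of $q^{-4}$.

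An individual sequence need not be typical, and its count may overflow. The following component handles such inputs and is equally narrow. It restarts Laplace's rule on dyadic intervals, a device familiar from adaptive online learning (e.g. [10]).

For a given $\theta\in(0,1)$, write $\bar\theta=\min(\theta,1-\theta)$ and $z(r)=a(r)-a(\theta)$.

*Definition 2:* A *gate* has parameters $\theta$, $A>0$, and $N$, a power of two. It keeps a *column* $i$ with $|i|<N$ and a *direction* $\sigma=\pm1$, and it parses its input into blocks.

A block that starts at column $i$ has *planned length* $\lambda$, the largest power of two that divides $i$ and does not exceed $N$. After $t$ bits of a block, of which $c$ are ones, the prediction is $(c+1)/(t+2)$. On each bit, the column moves by $\sigma$ and $t,c$ are updated. Then the first applicable rule, if any, is used:

- If $|i|=N$, the gate is exited.
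- If $t\,z(c/t)^2\ge A$, a *surprise* occurs. Its sign is that of $z(c/t)$. The direction is set to this sign and a new block starts.
- If $t=\lambda$, a new block starts in the same direction.

The gate is entered with a new block, in either direction, at a column $|i|\le N/2$.

The state of the gate is $(i,\sigma,\lambda,c)$. There is no need to store $t$, since $t=\sigma i\bmod\lambda$.

*Lemma 2:* Let $B\ge(1+\log_2N)\ln(N+1)$, $A\ge400B$ and $\kappa=2B/A$. For $u\in(0,1)$, the *side of $u$* is the exit $+N$ if $u\ge\theta$, and the exit $-N$ otherwise. Then:

1. Each column holds $O\big(\sqrt{AN\bar\theta}+A\ln 2N\big)$ states.
2. Every circle inside the gate has $\rho_u\le0$.
3. A walk from entry to exit has $\rho_u\le A+2\kappa Nz(u)^2$ if it exits on the side of $u$, and $\rho_u\le A-Nz(u)^2/400$ otherwise.

*Proof:* The gate is symmetric under exchanging zeros with ones, $\theta$ with $1-\theta$, and $(i,\sigma)$ with $(-i,-\sigma)$.

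For part 1 we may therefore assume $\theta\le\frac12$. A state with $t\ge1$ has $t\,z(c/t)^2<A$, which implies $|\sqrt c-\sqrt{t\theta}|<\sqrt A$. Given $i,\sigma,\lambda$, this leaves at most $4\sqrt{A\lambda\theta}+A+1$ values of $c$. Summing over $\sigma$ and over $\lambda=1,2,4,\dots,N$ proves part 1.

For parts 2 and 3 we assume instead that $u\ge\theta$, and put $v=z(u)\ge0$. Cut the walk at its surprises into *runs*. The direction is constant during a run. Consider a run of length $T$, whose blocks have lengths $t_h$ and contain $c_h$ ones, and let $z_h=z(c_h/t_h)$. All blocks except the last have their planned lengths, and the planned lengths strictly increase. There are thus at most $1+\log_2N$ blocks.

Laplace's rule gives a block $w$ the probability $1/\big((t+1)\binom tc\big)\ge P_{c/t}(w)/(t+1)$. By (4), the regret of the run satisfies

$$\rho_u\le B-\Psi,\qquad\Psi\triangleq\sum_h t_h(z_h-v)^2. \tag{9}$$

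Every block except the last has $t_hz_h^2<A$. For the last block, consider the point $(\sqrt{t-c},\sqrt c)$, whose polar coordinates are $\sqrt t$ and $a(c/t)$. One bit moves this point by at most $1$. As a function of this point, $\sqrt t\,|z(c/t)|$ is Lipschitz with constant $\sqrt{1+\pi^2/4}<2$. So the last block has $t_hz_h^2\le(\sqrt A+2)^2\le2A$.

The lengths of the other blocks are distinct powers of two, and therefore

$$\sum_h t_h|z_h|\le\left(\frac1{1-2^{-1/2}}+\sqrt2\right)\sqrt{AT}\le5\sqrt{AT}.$$

With $\bar z=\frac1T\sum_ht_hz_h$, convexity gives

$$\Psi\ge T(\bar z-v)^2\ge\frac{Tv^2}2-T\bar z^2\ge\frac{Tv^2}2-25A.$$

Hence $B-\Psi/100\le A/3-Tv^2/200$. We obtain three bounds.

(a) Every run has $\rho_u\le A/3-Tv^2/200$.

(b) If the run ends in a negative surprise, its last block shows that $\Psi\ge A$. Subtracting the remaining $0.99\Psi$ gives $\rho_u\le-A/2-Tv^2/200$.

(c) If the run ends in a positive surprise, its last block shows that $A\le2\Psi+2Tv^2$. Then $B=\kappa A/2\le\Psi+\kappa Tv^2$, and so $\rho_u\le\kappa Tv^2$.

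Use (b) for all runs that end in a negative surprise, (c) for rightward runs that end in a positive surprise, and (a) for the rest. Apart from the first and last runs of the walk, a run treated by (a) moves left. It therefore follows a run treated by (b), whose term $-A/2$ pays for its term $A/3$. If the walk has $T_+$ steps to the right and $T_-$ steps to the left, it follows that

$$\rho_u\le A+\left(\kappa T_+-\frac{T_-}{200}\right)v^2. \tag{10}$$

Since $\kappa\le\frac1{200}$, the bracket is at most $\kappa(T_+-T_-)$, and also at most $(T_+-T_-)/200$. An exit at $+N$ has $T_+-T_-\le3N/2$, and an exit at $-N$ has $T_+-T_-\le-N/2$. This proves part 3.

A circle changes direction, so it contains a surprise. Start it just after one. Every leftward run now follows, cyclically, a run treated by (b), so (10) holds without the term $A$. Since $T_+=T_-$, part 2 follows. ■

### D. The two-lane counter

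*Theorem 4:* For every sufficiently large integer $m$ there is a machine with span $O(\sqrt m\ln m)$ and redundancy at most $12/m^2$. Its number of states is polynomial in $m$.

*Proof:* We define the machine, bound its span, and then bound its redundancy. Implied constants are absolute. Set

$$\Lambda=10^7,\qquad B=\big(1+\log_2(2\Lambda m^3)\big)\ln(2\Lambda m^3+1),\qquad A=8\Lambda B,$$

$$W=\big\lceil\sqrt{12Am}\,\big\rceil,\qquad G=\frac{W^2}{6m},\qquad\varepsilon=m^{-2},\qquad J=m^7 .$$

Thus $\kappa=2B/A=1/(4\Lambda)$, $G\ge2A$ and $W=O(\sqrt m\ln m)$.

*The transitions.* The machine is built on a chain of *hubs* $j=0,\dots,J$. Let $\theta_j=\varepsilon$ for $j\le6$ and $\theta_j=1-\varepsilon$ for $j\ge J-6$, with linear interpolation in between. Put

$$\beta_j=m/\bar\theta_j\in[2m,m^3],\qquad b_j=\lceil\beta_j\rceil,$$

and let $N_j$ be the power of two in $[\Lambda\beta_j,2\Lambda\beta_j)$. We omit the index $j$ when it is fixed.

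Hub $j$ owns a gate with parameters $\theta,A,N$, to which Lemma 2 applies, and two *lanes*, $\sigma=\pm1$. A lane consists of layers $t=0,\dots,b-1$, whose states are pairs $(t,y)$ with $y$ an integer and $|y|\le2W$. The two layers $t=0$ consist of the *hub states* $[j,k]$, $|k|\le2W$. Here $[j,k]$ is the state $(0,k-\sigma W)$ of lane $\sigma$, where $\sigma=+1$ if $k\ge0$ and $\sigma=-1$ otherwise. A lane therefore always starts with $|y|\le W$.

On input $x$ at the state $(t,y)$, let

$$y'=y+x-\lfloor\theta(t+1)\rfloor+\lfloor\theta t\rfloor .$$

- If $|y'|>2W$, an *alarm* occurs. The machine enters the gate of hub $j$ in direction $\sigma$, at a column nearest to $\sigma(t+1)N/(6b)$.
- Otherwise, if $t+1=b$, the machine moves to the hub state $[j+\sigma,y']$.
- Otherwise it moves to $(t+1,y')$.

The exits $\pm N$ of the gate lead to the hub states $[j\pm6,0]$. A hub index outside $[0,J]$ is reflected: $j'<0$ becomes $-j'$, and $j'>J$ becomes $2J-j'$. The initial state is $[0,0]$.

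*The span.* Give layer $t$ of lane $\sigma$ the coordinate $j+\sigma t/b_j$, and give column $i$ of the gate the coordinate $j+6i/N_j$. Reflect these coordinates into $[0,J]$, and number the states in order of coordinate.

A transition out of a state owned by hub $j$ changes the coordinate by at most $2/\beta_j$. The states that it passes over belong to hubs $j'$ with $|j'-j|\le13$, and these hubs have $\beta_{j'}\le2\beta_j$. The transition therefore passes over $O(1)$ layers and $O(1)$ columns. A layer holds $O(W)$ states. So does a column, by Lemma 2 and $N\bar\theta\le2\Lambda m$. The span is thus $O(W)$. The number of states is clearly polynomial in $m$.

*The predictions in a lane.* A lane predicts $\theta$, modified by a small bet on an alarm (a Doob transform). For a lane state $s$, let

$$Z(s)=1+(e^G-1)\Pr\{\text{an alarm occurs in this pass through the lane}\},$$

where the walk starts at $s$ and the input is drawn from $P_\theta$. Let $Z(s,x)$ be $e^G$ if $x$ causes an alarm, $1$ if $x$ completes the lane without an alarm, and $Z(\gamma(s,x))$ otherwise. Then $Z(s)=\sum_xP_\theta(x)Z(s,x)$. We assign to the bit $x$ the probability $P_\theta(x)Z(s,x)/Z(s)$.

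The product of these probabilities telescopes. The word $w$ read in a lane from a hub state $s$ receives the probability $P_\theta(w)/Z(s)$, multiplied by $e^G$ if it ends in an alarm.

If an alarm occurs after $t$ bits with $c$ ones, then $|y'|=2W+1$, and so

$$W\le|c-\theta t|\le4W. \tag{11}$$

Freedman's inequality [11] states that a martingale starting at zero, with increments bounded by $1$ and total conditional variance at most $V$, reaches absolute value $W$ with probability at most $2\exp\big(-W^2/(2V+2W/3)\big)$. Here $V=b\theta(1-\theta)\le m+1$. For large $m$, the alarm probability from a hub state $s$ is thus at most $2e^{-W^2/(3m)}=2e^{-2G}$, and

$$\ln Z(s)\le2e^{-G}\le1/m. \tag{12}$$

*The regret between hubs.* Fix $u\in[\varepsilon,1-\varepsilon]$. For hub $j$ define

$$\Delta=\ell(u)-\ell(\theta),\qquad Y=\beta\,z(u)^2,\qquad\mu=\tfrac14\beta\,z(u)|z(u)| .$$

The numbers $\Delta$ and $\mu$ have the same sign, and $|\mu|=Y/4$. We claim that

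$$|\Delta|\le6\sqrt{Y/m}+Y/W. \tag{13}$$

By symmetry assume $\theta\le\frac12$. For $r\in[\theta/2,3/4]$ we have $d\ell/da=2/\sqrt{r(1-r)}\le6/\sqrt\theta$, which proves (13) for $u$ in this interval. For other $u$ we have $|z(u)|\ge\sqrt\theta/4$, so $Y\ge m/16$. Then $|\Delta|\le4\ln m\le Y/W$ for large $m$.

*Lemma 3:* Consider a walk from a hub state $[j,k]$ to the next hub state that it visits, $[j',k']$. Put $\delta=j'-j$ and $d=W\delta+k'-k$. Then

$$\rho_u\le d\Delta+\delta\mu+19/m. \tag{14}$$

*Proof:* A reflection at $0$ increases $\delta$ and $d$. It occurs only when $\theta=\varepsilon$, and then $\Delta,\mu\ge0$. It therefore cannot decrease the right side of (14). The same holds at $J$, so we may ignore reflections.

Suppose first that there is no alarm, and that $c$ of the $b$ bits are ones. Then $|\delta|=1$ and $d=c-\lfloor\theta b\rfloor$. By (3), (4) and (12),

$$\rho_u\le(c-\theta b)\Delta-bD(\theta\|u)+\frac1m\le d\Delta+|\Delta|-Y+\frac1m .$$

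Using (13) and $W\ge4$, we get

$$\rho_u-d\Delta-\delta\mu\le6\sqrt{Y/m}-\frac Y2+\frac1m\le\frac{19}m .$$

Now suppose that there is an alarm. By (3), (11) and (12), the regret in the lane is at most $4W|\Delta|-G+1/m$. Also $|\delta|=6$ and $4W\le|d|\le8W$, and both $\delta$ and $d$ have the sign of the exit.

If the exit is on the side of $u$, Lemma 2 bounds the regret in the gate by $A+4\kappa\Lambda Y=A+Y$. In this case $d\Delta+\delta\mu\ge4W|\Delta|+\frac32Y$, and (14) follows from $G\ge A$.

If the exit is on the other side, the regret in the gate is at most $A-\Lambda Y/400$, while $d\Delta+\delta\mu\ge-8W|\Delta|-\frac32Y$. By (13), $W|\Delta|\le6\sqrt{6GY}+Y$. Since $A\le G/2$,

$$\begin{aligned}\rho_u-d\Delta-\delta\mu-\frac1m&\le12W|\Delta|+\tfrac32Y-25000\,Y-\frac G2\\&\le72\sqrt{6GY}-24000\,Y-\frac G2 .\end{aligned}$$

The maximum of $72\sqrt{6GY}-24000\,Y$ over $Y\ge0$ is $0.324\,G$, so the last expression is negative. ■

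We return to the proof of the theorem. Define on the hub states the potential

$$\Phi[j,k]=k\Delta_j+\sum_{i<j}(W\Delta_i+\mu_i).$$

As functions of $\theta\in[\varepsilon,1-\varepsilon]$, the quantities $\Delta$ and $\mu$ are Lipschitz with constants $O(m^2)$ and $O(m^5)$, uniformly in $u$. Consecutive values of $\theta_j$ differ by $O(m^{-7})$, and $|\delta|\le6$. Hence every walk as in Lemma 3 satisfies

$$d\Delta_j+\delta\mu_j=\Phi[j',k']-\Phi[j,k]+O(m^{-2}).$$

For large $m$, its regret is therefore at most the change in $\Phi$ plus $20/m$. Its length is at least $2m$, since it either completes a lane or crosses at least $N/2$ columns of a gate.

A circle through a hub state is a concatenation of such walks, and the changes in $\Phi$ cancel. Its regret is at most $10/m^2$ per bit. A circle that avoids the hub states lies inside one gate, and its regret is at most zero by Lemma 2.

Finally, a constant $u\notin[\varepsilon,1-\varepsilon]$ can be replaced by the nearest endpoint at a cost of at most $-\ln(1-\varepsilon)\le2/m^2$ per bit. By Theorem 1 the redundancy is at most $12/m^2$. ■

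*Corollary 2:* There is an absolute constant $C$ such that for every $q\ge2$,

$$\frac{10^{-11}}{q^4}\le\mathcal R(q)\le\frac{C\ln^4q}{q^4}. \tag{15}$$

*Proof:* The lower bound is Corollary 1. For large $q$, apply Theorem 4 with $m=\lfloor c_0(q/\ln q)^2\rfloor$, where $c_0>0$ is small enough that the span is at most $q$. The remaining values of $q$ are covered by enlarging $C$, since a single state achieves redundancy $\ln2$. ■

Theorem 4 also shows that the growth law of Theorem 3 is nearly sharp. For large $n$, the choice $m=80n$ gives a machine with redundancy below $1/(512n^2)$ that reaches only $O(n^{3/2}\ln n)$ states in $n$ steps, from any state.

## IV. Further research

The two sides of (15) differ by a factor of order $\ln^4q$, and we have not closed this gap. The factor comes from the cost $B$ of restarting the estimate inside a gate, which forces the lanes to be wider than the typical fluctuation of the count. We conjecture that $\mathcal R(q)=\Theta(q^{-4})$.

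Our construction improves on the monotone counter only for very large $q$. It would be useful to know the least $q$ for which $\mathcal R(q)<R_q$, and whether a machine of moderate size can show the improvement.

The two-lane counter is not monotone, and its predictions are not sorted along the line. Machines with sorted predictions and arbitrary transitions form an intermediate class. Their floor lies between $10^{-11}q^{-4}$ and $R_q$, by Corollary 1 and the construction in Theorem 2. We do not know its exponent, or the exponents for larger alphabets.
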